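\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\I}{{\bf I}}
\newcommand{\Var}{{\bf Var}\,}
\newcommand{\Cov}{{\bf Cov}}
\newcommand{\N}{{\bf N}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\title{Karlin's central limit theorem and estimators for Zipf's law without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limit theorems behind statistical inference for Zipf's and Heaps' laws assume that the words of a text are independent. We remove this assumption. If a stationary text obeys Heaps' law with exponent $h\in(0,1)$ and its $\beta$-mixing coefficients are $O(k^{-a})$ with $a>2/h-1$, then the number of different words is asymptotically normal. This is false for $a=2/h-1$. Rare words may repeat and attract each other in any way that the mixing rate allows. Such bursts can make the usual estimator of the Zipf exponent inconsistent. For exponentially $\phi$-mixing texts we construct an estimator that is asymptotically normal at the rate known for independent words, and we give confidence intervals.
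\end{abstract}

\section{Introduction}

Zipf's law says that the probability of a word is a power of its rank. Heaps' law says that the size of the vocabulary is a power of the length of the text. We study both laws for a {\it text}, that is, a strictly stationary sequence $(X_t)_{t\in\mathbb Z}$ of positive integers (words). Number the words so that $p_i=\Prob(X_0=i)$ is nonincreasing, and put $\alpha(x)=\#\{i:p_i\ge1/x\}$. Let $R^*_{n,k}$ be the number of words that occur at least $k$ times in $X_1,\dots,X_n$. Put $R_n=R^*_{n,1}$ and $R_{n,k}=R^*_{n,k}-R^*_{n,k+1}$.

We use Zipf's law in a narrow and in a wide form, and Heaps' law in a wide form:
\begin{gather}
p_i=ci^{-1/\theta}(1+o(i^{-1/2})),\quad \theta\in(0,1);\label{Z1}\\
p_i\ \mbox{varies regularly with index}\ -1/\theta,\quad\theta\in(0,1);\label{Z2}\\
\E R_n\ \mbox{varies regularly with index}\ h\in(0,1).\label{H}
\end{gather}

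Independent words give the infinite urn scheme. For it, Karlin (1967) proved central limit theorems for $R_n$ and $R_{n,k}$ under (\ref{Z2}). They were extended by Dutko (1989), Hwang \& Janson (2008), Barbour \& Gnedin (2009) and Chebunin \& Kovalevskii (2016). Our starting point is Chebunin \& Kovalevskii (2017). They showed that under (\ref{Z1}) the estimator $R_{n,1}/R_n$ of Ohannessian \& Dahleh (2012), and related explicit estimators of $\theta$, are asymptotically normal at the rate $n^{\theta/2}$. Favaro \& Naulet (2023) gave minimax bounds in a similar model.

Words of real texts are not independent. They come in bursts, whose strength varies from word to word (Altmann, Pierrehumbert \& Motter, 2009). Pilgrim \& Hills (2021) found that estimators of $\theta$ built on independence disagree on real books. A simple example shows what can go wrong. Let $X_t$ repeat $X_{t-1}$ with probability $\rho$ and be a fresh draw from $(p_i)$ otherwise. A word drawn once stays single with probability $1-\rho$, so $R_{n,1}/R_n$ converges to $(1-\rho)\theta$.

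The results for dependent words that we know concern laws of large numbers, expectations and error bounds. Wu \& Xie (2013) proved strong laws for $R_n$ and $R_{n,k}$ for the digits of a continued fraction. Grabchak, Kelbert \& Paris (2020) studied expectations in a regime switching model, and D\k{e}bowski (2026) studied them for stationary sources. Pananjady, Muthukumar \& Thangaraj (2024) estimated the missing mass of a Markov chain. Eriksson (2026) proved concentration inequalities for independent {\it sets} of words of bounded size, and lists asymptotic normality as open in that model. We know of no central limit theorem for $R_n$ in which the dependence is restricted only by a mixing rate.

Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. Let $\phi(k)=\sup|\Prob(B\mid A)-\Prob(B)|$, where $A$ is determined by the first of these sequences and $B$ by the second. We call a text {\it rapidly mixing} if $\beta(k)=O(k^{-a})$ for every $a$. Functions of geometrically ergodic Markov chains are examples; see Bradley (2005). As in Dehling, Denker \& Philipp (1986), we normalize by the first absolute moment rather than by the variance. Put
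\[
s(T)=\sqrt{\pi/2}\;\E|T-\E T|,
\]
and call statistics $T_n$ {\it asymptotically normal} if $(T_n-\E T_n)/s(T_n)\Rightarrow\N_{0,1}$.

Our main result (Theorems \ref{main} and \ref{sharp}) is that
\[
\mbox{\it (\ref{H}) and $\beta(k)=O(k^{-a})$ imply asymptotic normality of $R_n$}
\iff a>\frac2h-1 .
\]
No Markov property and no model of the bursts is assumed. We also show that $\theta$ can be estimated at the rate $n^{\theta/2}$, with a normal limit, under (\ref{Z1}) and exponential $\phi$-mixing (Theorem \ref{zipf}).

The usual method of large blocks and small gaps is hard to apply at the critical rate. The statistic $R_n$ is not a sum over blocks, and even the order of its fluctuations is unknown. We therefore cut the text into paragraphs without gaps and replace the paragraphs by independent ones. The replacement is made twice, first for a quadratic statistic that measures the fluctuations and then for $R_n$ itself.

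Section 2 contains this comparison for abstract statistics. Section 3 applies it to texts, and Section 4 treats estimators. The Appendix shows that the mixing rate is sharp.

We write $W(\xi,\eta)=\sup|\E\varphi(\xi)-\E\varphi(\eta)|$, where $\varphi$ runs over 1-Lipschitz functions. Positive constants $C$, $c_1$ may change from line to line. We use the following known facts.
\begin{itemize}
\item {\it Berbee's coupling} (Berbee, 1979). If the $\beta$-coefficient between $\xi_j$ and $(\xi_1,\dots,\xi_{j-1})$ is at most $\varepsilon$ for all $j$, there are independent $\xi_j'$, distributed as $\xi_j$, with $\Prob(\xi_j'\ne\xi_j)\le\varepsilon$.
\item {\it The Efron--Stein inequality} (Boucheron, Lugosi \& Massart, 2013, Theorem 3.1). For a function $Z$ of independent $\xi_j$,
\[
\Var Z\le\sum_j\E\,\Var(Z\mid\xi_l,\,l\ne j)=\sum_j\E(Z-Z'_j)_+^2\le\sum_j\E(Z-Z_j)^2 .
\]
Here $Z_j'$ is obtained by resampling $\xi_j$, and $Z_j$ is any function of $(\xi_l)_{l\ne j}$.
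\item {\it The martingale central limit theorem} (Hall \& Heyde, 1980, Section 3.2). If the differences in a martingale array are bounded by constants tending to zero, and the sum of their conditional variances tends to 1 in probability, then their sum converges weakly to $\N_{0,1}$.
\end{itemize}

\section{Statistics of weakly dependent paragraphs}

A {\it paragraph} is a function $A$ from words to $\{0,1,2,\dots\}$ with at most $b$ nonzero values. The notations $i\in A$, $|A|$, $A\cap A'$ refer to supports. For a sequence $H=(H_1,\dots,H_m)$ of paragraphs we consider statistics
\begin{equation}\label{T}
T(H)=\sum_if(H_1(i),\dots,H_m(i)),\qquad |f|\le1,\quad f(0,\dots,0)=0 .
\end{equation}
Throughout this section $A$ is a random paragraph such that
\begin{equation}\label{K}
q_i:=\Prob(i\in A)\le K/m\ \mbox{ for all }i,\qquad K\ge\ln(mb),\quad m\ge3 .
\end{equation}

For a bounded function $y(i,s)$ with $y(i,0)=0$ put
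\[
y(A)=\sum_iy(i,A(i)),\qquad\mu(y)=\E_A\,y(A),\qquad Q(y)={\bf Var}_A\,y(A).
\]
The subscript means that we integrate only over a fresh copy of $A$, even when $y$ is random. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Q}
Q(y)\le b\sum_iq_i\sup_sy(i,s)^2 .
\end{equation}
Let $y_j^H(i,s)$ be the increment of $f(H_1(i),\dots,H_m(i))$ when its $j$th argument is changed from $0$ to $s$. Then $|y_j^H|\le2$, the function $y_j^H$ does not depend on $H_j$, and neither does $T(H)-y_j^H(H_j)$.

Let $A^*=(A_1^*,\dots,A_m^*)$ consist of independent copies of $A$. Put
\[
T^*=T(A^*),\qquad\sigma^2=\Var T^*,\qquad y_j^*=y_j^{A^*}.
\]

\begin{Lemma}\label{indep}
{\rm(a)} $\sigma^2\le\sum_j\E Q(y_j^*)\le100K\sigma^2+1$.

{\rm(b)} If $m,b,K,f$ and the law of $A$ vary so that $Kb/\sigma\to0$, then $(T^*-\E T^*)/\sigma\Rightarrow\N_{0,1}$.
\end{Lemma}

{\it Proof.} Let $\nu_i$ be the number of $j$ with $i\in A_j^*$. We have $\Prob(\nu_i=k)\le mq_iK^{k-1}/k!$ for $k\ge1$, and $\sum q_i\le b$. Hence
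\begin{equation}\label{tail}
\sum_i\E[9^{\nu_i};\nu_i>100K]\le mb\sum_{k>100K}(9eK/k)^k\le(mb)^{-100}.
\end{equation}

(a) Let $T^*=\sum_{J\subset\{1,\dots,m\}}T_J$ be the orthogonal Hoeffding decomposition. Then $\sum_j\E Q(y_j^*)=\sum_J|J|\,\E T_J^2$, which gives the first inequality. By inclusion--exclusion $f=\sum_{J\ne\emptyset}f_J$, where $f_J$ depends only on the arguments with indices in $J$, vanishes if one of them is zero, and satisfies $|f_J|\le2^{|J|}$. Define $T'$ as $T^*$, but with $\sum_{|J|\le100K}f_J$ in place of $f$. It has no Hoeffding components of order above $100K$. Moreover,
\[
|T^*-T'|\le\sum_i3^{\nu_i}\I(\nu_i>100K),
\]
and this sum has at most $mb$ nonzero terms. By (\ref{tail}),
\[
\sum_{|J|>100K}|J|\,\E T_J^2\le m\,\E(T^*-T')^2\le1 .
\]

(b) Put $\bar y_j=\E(y_j^*\mid A_1^*,\dots,A_{j-1}^*)$. The Doob martingale of $T^*$ has differences $\bar y_j(A_j^*)-\mu(\bar y_j)$. They are bounded by $4b$ and have conditional variances $V_j=Q(\bar y_j)$, with $\sum\E V_j=\sigma^2$.

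Fix $j$, write $y=\bar y_j$, and put $w_i=\E_A[\,|y(A)-\mu(y)|;\,i\in A]$. Then $w_i\le4b$, and the Cauchy--Schwarz inequality gives
\[
\sum_iw_i^2\le\frac Km\,\E_A\big[(y(A)-\mu(y))^2|A|\big]\le\frac{Kb}m\,V_j .
\]
Replace $A_l^*$, $l<j$, by an independent copy $A_l'$. The new function $y'$ differs from $y$ by at most 4, and only for the at most $2b$ words of $A_l^*\cup A_l'$. Since $Q$ is a nonnegative quadratic form,
\[
Q(y)-Q(y')\le2\,\Cov_A\big(y(A),(y-y')(A)\big)\le8\sum_{i\in A_l^*\cup A_l'}w_i .
\]
By the Efron--Stein inequality and (\ref{tail}),
\[
\Var V_j\le128\,b\,\E\sum_i(\nu_i+K)w_i^2\le C\big(K^2b^2\,\E V_j/m+m^{-2}\big).
\]
Adding standard deviations, we find that the standard deviation of $\sum V_j$ is at most $C(Kb\sigma+1)=o(\sigma^2)$. So the martingale central limit theorem applies. \eop

Now let $(A_j)_{j\in\mathbb Z}$ be a stationary sequence of paragraphs distributed as $A$, and let $d\ge2$ be an integer. Let $\beta_*$ be the $\beta$-coefficient between $(A_j)_{j\le0}$ and $(A_j)_{j\ge d}$. Put
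\begin{gather*}
\omega=\max_{1\le l<2d}\E|A_0\cap A_l|,\\
\gamma=\max_{1\le l<d}\ \sum_{i,i'}\ \sum_{s,s'\ge1}\big|\Cov\big(\I(A_0(i)=s),\I(A_l(i')=s')\big)\big|,\\
\Delta=b+mb\beta_*+m\omega+\sqrt{m\gamma}.
\end{gather*}
We write $x\lesssim x'$ if $x\le C(dK)^Cx'$ with an absolute constant $C$.

\begin{Theorem}\label{compare}
Under {\rm(\ref{K})}, the statistic $T=T(A_1,\dots,A_m)$ satisfies
\[
|\E T-\E T^*|\lesssim\Delta,\qquad W(T,T^*)\lesssim\Delta+\Delta^{1/3}\sigma^{2/3}.
\]
\end{Theorem}

{\it Proof.} Take $A^*$ independent of $(A_j)$ and put
\[
H^j=(A_1,\dots,A_j,A^*_{j+1},\dots,A_m^*).
\]
Fix $j\ge1$. The {\it window} is the set of positive indices in $(j-2d,j]$. It consists of $j$, the set ${\cal N}$ of its indices in $(j-d,j)$, and the set ${\cal B}$ of its remaining indices. Let $H^\circ$ be $H^j$ with all paragraphs of the window made empty. In each of the following pairs the joint law is within $\beta_*$ of the product law:
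\begin{itemize}
\item[(D1)] $A_j$ and $(H^\circ,(A_l)_{l\in{\cal B}})$;
\item[(D2)] $(A_l)_{l\in{\cal N}\cup\{j\}}$ and $H^\circ$.
\end{itemize}
Let $\Xi$ be the number of words that belong to at least two paragraphs among $A_j^*$ and the $A_l$ of the window. Since $\E|A_l\cap A_j^*|\le bK/m$, we have $\E\Xi\lesssim\Delta/m$.

{\it Step 1: the quadratic statistic.} Fix $k\le m$ and put $G(H)=mQ(y_k^H)$. Expanding the variance, we write $G=\sum_{i,i'}\psi_{ii'}$. Here $\psi_{ii'}$ depends on $H$ only through the entries of the two words $i,i'$, and
\[
|\psi_{ii'}|\le4m\big(\Prob(i\in A,\,i'\in A)+q_iq_{i'}\big).
\]
This bound is at most $8K$, and its sum over $i'$ is at most $8Kb$. So a change in the entries of one word changes $G$ by at most $32Kb$.

If the paragraphs of the window are disjoint, each $\psi_{ii'}$ is affected by at most two of them, and therefore
\begin{equation}\label{G}
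G(H^j)=G(H^\circ)+\sum_lG_l(A_l)+\sum_{l<l'}G_{ll'}(A_l,A_{l'}).
\end{equation}
The indices run over the window. The term $G_l(A)$ is the increment of $G$ when $A$ alone is put into place $l$ of $H^\circ$, and
\[
G_{ll'}(A,A')=\sum_{i\in A,\ i'\in A',\ i\ne i'}z_{ll'}(i,A(i),i',A'(i')),
\]
where $z_{ll'}$ is the corresponding mixed second difference of $\psi_{ii'}+\psi_{i'i}$. These functions are determined by $H^\circ$. They satisfy $|z_{ll'}|\le64K$ and $|G_l|,|G_{ll'}|\lesssim b^2$.

In general, delete from the window the words counted by $\Xi$. This changes each term of (\ref{G}) by $\lesssim b\Xi$. So (\ref{G}) always holds with an error $\lesssim b\Xi$. The same is true for $H^{j-1}$, with $A_j^*$ in place of $A_j$.

Compare the expectations of the two expansions. For $G_j$, and for $G_{lj}$ with $l\in{\cal B}$, the difference is $\lesssim b^2\beta_*$ by (D1). For $G_{lj}$ with $l\in{\cal N}$ we apply (D2) to both expectations, at the same cost. The remaining difference is at most $64K\gamma$. Thus
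\[
|\E G(H^j)-\E G(H^{j-1})|\lesssim b\,\E\Xi+b^2\beta_*+\gamma\lesssim\Delta^2/m .
\]
This holds for every $j$, so $|\E G(H^j)-\E G(A^*)|\lesssim\Delta^2$. The functions $y_k^{H^\circ}$ and $y_k^{H^j}$ differ on at most $2db$ words. By (\ref{Q}) and the inequality $Q(y+y')\le2Q(y)+2Q(y')$,
\begin{equation}\label{step1}
\E Q(y_k^{H^\circ})\lesssim\E Q(y_k^*)+\Delta^2/m .
\end{equation}

{\it Step 2: the statistic $T$.} For $l$ in the window put $y_l=y_l^{H^\circ}$ and $U_l=y_l(A_l)-\mu(y_l)$. Put $U^*=y_j(A_j^*)-\mu(y_j)$. These variables are bounded by $4b$. Let $U_{\cal B}$ and $U_{\cal N}$ be the sums of $U_l$ over ${\cal B}$ and ${\cal N}$, and let $T_0=T(H^\circ)+\sum_l\mu(y_l)$. Up to errors $\lesssim\Xi$, the values $T(H^j)$ and $T(H^{j-1})$ equal $T_0+U_{\cal B}+U_{\cal N}+U$ with $U=U_j$ and $U=U^*$ respectively.

Let $\varphi$ satisfy $|\varphi^{(r)}|\le M_r$ for $r=1,2,3$. By Taylor's formula,
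\begin{align*}
\varphi(T_0+U_{\cal B}+U_{\cal N}+U)={}&\varphi(T_0+U_{\cal B}+U_{\cal N})+\varphi'(T_0+U_{\cal B})\,U\\
&+\varphi''(T_0)(U_{\cal N}U+U^2/2)+\varrho,
\end{align*}
where $|\varrho|\lesssim M_3b\,(U_{\cal N}^2+U^2)$. We compare the expectations for $U=U_j$ and $U=U^*$. The first terms coincide. The second terms differ by $\lesssim M_1b\beta_*$, by (D1). The third terms differ by $\lesssim M_2(b^2\beta_*+\gamma)$, by (D2) and the definition of $\gamma$. For the remainders, (D2) and (\ref{step1}) give
\[
\E U_l^2\le\E Q(y_l)+16b^2\beta_*\lesssim\E Q(y_l^*)+\Delta^2/m,\qquad l\in{\cal N}\cup\{j\},
\]
and $\E(U^*)^2=\E Q(y_j)$. Summing over $j$ and using Lemma \ref{indep}(a), we obtain
\[
|\E\varphi(T)-\E\varphi(T^*)|\lesssim M_1\Delta+M_2\Delta^2+M_3\Delta(\sigma^2+\Delta^2).
\]
The choice $\varphi(x)=x$ gives the first assertion. Convolution with $\N_{0,\varepsilon^2}$ changes a 1-Lipschitz function by at most $\varepsilon$ and gives $M_r\le C\varepsilon^{1-r}$. The choice $\varepsilon=\Delta+\Delta^{1/3}\sigma^{2/3}$ gives the second assertion. \eop

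\section{Central limit theorems for dependent texts}

We consider statistics
\begin{equation}\label{Tn}
T_n=\sum_{l=1}^r\kappa_lR^*_{[nt_l],k_l}
\end{equation}
with fixed real $\kappa_l$, $t_l\in(0,1]$ and integers $k_l\ge1$. They include all linear combinations of $R_n,R_{n,1},\dots,R_{n,k}$. We assume that
\begin{equation}\label{mix}
\E R_n\le n^{h+o(1)},\quad 0<h\le1,\qquad\beta(k)=O(k^{-a}),\quad a>2/h-1 .
\end{equation}
To $T_n$ corresponds the statistic (\ref{T}) with
\[
f(s_1,\dots,s_m)=\sum_l\kappa_l\,\I(s_1+\dots+s_{[mt_l]}\ge k_l).
\]
This function is bounded by a constant rather than by 1, which is immaterial.

\begin{Lemma}\label{cut}
Under {\rm(\ref{mix})} there is $\delta=\delta(a,h)>0$ with the following property. For every large $n$ one can construct from the text a stationary sequence of paragraphs that satisfies {\rm(\ref{K})}, with $m$ divisible by $6$ and
\[
d\le4,\qquad K=2\ln^2n,\qquad\Delta\le n^{h/2-2\delta},\qquad m\,\E|A_1|\le n^{h+o(1)} .
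\]
For some nonrandom $F=F_n\ge0$, every statistic {\rm(\ref{Tn})} satisfies
\begin{equation}\label{approx}
\E\Big|T_n-T(A_1,\dots,A_m)-F\sum_l\kappa_l\Big|=O(Kb).
\end{equation}
\end{Lemma}

{\it Proof.} Call the case $1/(a+1)<1-h$ {\it sparse}, and the other case {\it dense}. Since $1/(a+1)<h/2$, in the dense case $h>2/3$. There we decrease $a$, if necessary, so that $2/h-1<a<2$. Put
\[
g=\lceil n^{1/(a+1)}\rceil,\qquad\ell=\ln^2n .
\]
Then $\beta(g)=O(g^{-a})=O(g/n)$, and $g$ is smaller than $n^{h/2}$ by a power of $n$. The intervals $((j-1)g,jg]$ are called {\it segments}. Let $\pi_i$ be the probability that word $i$ occurs in a given segment. Call $i$ {\it rare} if $\pi_i\le\ell g/n$, and {\it frequent} otherwise. Let $F$ be the number of frequent words. Since $\sum\pi_i\le g$, we have $F\le n$.

Apply Berbee's coupling to the odd segments in $[1,n]$. It changes on average at most $n\beta(g)=O(g)$ positions. After the coupling, each frequent word occurs at least $k_l$ times before $nt_l$, except with probability $e^{-c_1\ell}$. So the contribution of the frequent words to $T_n$ is $F\sum\kappa_l$, with mean error $O(g)$.

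Let $\nu=\sum_{i\ {\rm rare}}\pi_i$ and $M=[n/2g]$. The same coupling gives
\[
\E R_n+O(g)\ge\sum_{i\ {\rm rare}}\big(1-(1-\pi_i)^M\big)\ge\frac{M\nu}{1+\ell},
\]
so that
\begin{equation}\label{nu}
n\nu/g\le n^{h+o(1)} .
\end{equation}
Decoupling $X_0$ from $(X_t)_{t\ge v}$, and separately from $(X_t)_{t\le-v}$, we get, for fixed $C$ and all $v\ge1$,
\begin{equation}\label{rep}
\Prob(X_0\mbox{ is rare},\ X_t=X_0\mbox{ for some }v\le|t|\le Cg)\le2\beta(v)+O(\ell g/n).
\end{equation}

{\it The sparse case.} Here we cut the text at places where there are no rare words. By (\ref{nu}), $\nu\le n^{-\varepsilon}$ for some $\varepsilon=\varepsilon(a,h)>0$. Fix an integer $L\ge1/\varepsilon$, and call $(2L(j-1)g,2Ljg]$ block $j$. Call a block {\it good} if one of its $2L$ segments contains no rare word. Looking at alternate segments, we see that a block fails to be good with probability at most $\nu^L+L\beta(g)=O(g/n)$.

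If block $j$ is good, let $\tau_j$ be the right end of its first segment without rare words. Otherwise let $\tau_j$ be the right end of the block. For rare $i$ let $A_j(i)$ be the number of occurrences of $i$ in $(\tau_{j-1},\tau_j]$, and for frequent $i$ let $A_j(i)=0$. The paragraph $A_j$ is a function of blocks $j-1$ and $j$. Take
\[
b=4Lg,\qquad m=6[n/(12Lg)],\qquad d=3 .
\]
Then $q_i\le4L\ell g/n\le K/m$, $\beta_*\le\beta(g)$ and $\E|A_1|\le4L\nu$. The intervals $(\tau_0,\tau_{[mt]}]$ and $[1,nt]$ differ in $O(g)$ positions, which proves (\ref{approx}).

Suppose that block 0 is good and $1\le l\le5$. Then a whole segment separates the occurrences counted in $A_0$ from those counted in $A_l$. So (\ref{rep}) with $v=g$ gives $\omega=O(\ell g^2/n)$, the contribution of a bad block being $O(bg/n)$.

Let $\eta_v\le g$ be the number of different rare words in segment $v$. On the same event, $|A_0||A_l|$ is at most a sum of a fixed number of products $\eta_v\eta_{v'}$ with $|v-v'|\ge2$. Each product has mean at most $\nu^2+g^2\beta(g)$. Therefore
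\[
\gamma\le\max_l\E|A_0||A_l|+(\E|A_0|)^2=O(\nu^2+g^3/n),
\]
and
\begin{equation}\label{sparse}
\Delta=O\big(\ell g+\nu\sqrt{n/g}\,\big).
\end{equation}
By (\ref{nu}), the last term is at most $n^{(h-\varepsilon)/2+o(1)}$.

{\it The dense case.} Here the cuts are fixed, and each run of repetitions is assigned to its first position. This is the declustering by runs of extreme value theory (O'Brien, 1987). For $0\le v\le g$ put $Y_t^v=(i,s)$ if $X_t=i$ is rare, $i$ does not occur in $[t-v,t)$, and $i$ occurs exactly $s$ times in $[t,t+v]$. Otherwise put $Y_t^v=0$. Let $A_j(i)=s$ if $Y_t^g=(i,s)$ for some $t$ in segment $j$, and $A_j(i)=0$ if there is no such $t$. There is at most one such $t$ for each $i$. Take
\[
b=g,\qquad m=6[n/6g],\qquad d=4 .
\]
Then $q_i\le K/m$, $\beta_*\le\beta(g)$ and $\E|A_1|\le\nu$.

Let $k\le m$. For rare $i$, the sum $A_1(i)+\dots+A_k(i)$ is the number of occurrences of $i$ in $[1,kg]$, with two possible exceptions. Either $i$ occurs within distance $g$ of an end of this interval, or two of its occurrences in the interval are at a distance in $(g,2g]$. Indeed, otherwise its occurrences split into groups of diameter at most $g$ that are more than $2g$ apart, and each group is recorded once, with its size. By (\ref{rep}) the mean number of exceptional words is $O(\ell g)$. This proves (\ref{approx}).

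Two records of the same word are more than $g$ apart, so (\ref{rep}) also gives $\omega=O(\ell g^2/n)$.

To bound $\gamma$, let $1\le k\le4g$ and $v=[k/4]$. By (\ref{rep}),
\[
\Prob(Y_t^g\ne Y_t^v)=O(k^{-a}+\ell g/n).
\]
The joint law of $(Y_0^v,Y_k^v)$ is within $\beta(k-2v)=O(k^{-a})$ of the product of its marginals. Hence the joint law of $(Y_0^g,Y_k^g)$ is within $O(k^{-a}+\ell g/n)$ of the product of its marginals. Now $\I(A_j(i)=s)$ is the sum of $\I(Y_t^g=(i,s))$ over $t$ in segment $j$. Two different segments contain at most $k$ pairs of positions, one from each, at distance $k$. Since $a<2$,
\[
\gamma\le C\sum_{k\le4g}k\,(k^{-a}+\ell g/n)=O(g^{2-a}+\ell g^3/n)=O(\ell g^3/n).
\]
So $\Delta=O(\ell g)$. In both cases the bound on $m\E|A_1|$ follows from (\ref{nu}). \eop

\begin{Theorem}\label{general}
Assume {\rm(\ref{mix})} and take $\delta$ from Lemma {\rm\ref{cut}}. Every statistic {\rm(\ref{Tn})} with $s(T_n)\ge n^{h/2-\delta}$ for all large $n$ is asymptotically normal.
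\end{Theorem}

{\it Proof.} Let $T^*$ and $\sigma$ correspond to the paragraphs of Lemma \ref{cut}. By (\ref{approx}) and Theorem \ref{compare},
\begin{equation}\label{W}
W(T_n-\E T_n,\,T^*-\E T^*)\le n^{o(1)}(\Delta+\Delta^{1/3}\sigma^{2/3}).
\end{equation}
Suppose that
\begin{equation}\label{crit}
\Delta\le\sigma n^{-\varepsilon}\quad\mbox{for some $\varepsilon>0$ and all large $n$.}
\end{equation}
Then the right side of (\ref{W}) is $o(\sigma)$, and Lemma \ref{indep}(b) applies because $b\le\Delta$. The variables $(T^*-\E T^*)/\sigma$ have variance 1, so they are uniformly integrable. Hence $s(T_n)\sim\sigma$, and $T_n$ is asymptotically normal.

Finally, (\ref{W}) always gives $s(T_n)\le C\sigma+n^{o(1)}\Delta$. So the hypothesis implies (\ref{crit}). \eop

Some condition on $s(T_n)$ is needed here, since a dependent text may have almost no words that occur exactly once. For the number of different words the condition can be dropped.

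\begin{Theorem}\label{main}
Suppose that one of the following holds:

{\rm(i)} Heaps' law {\rm(\ref{H})}, and $\beta(k)=O(k^{-a})$ for some $a>2/h-1$;

{\rm(ii)} Zipf's law {\rm(\ref{Z2})}, and rapid mixing.

\noindent
Then $R_n$ is asymptotically normal. More generally, so is $T_n=R_n-\kappa R_{[n/2]}$ for every real $\kappa$. In case {\rm(i)}, for all large $n$,
\[
c_1\E R_n\le s(T_n)^2\le n^{3h/2+o(1)} .
\]
\end{Theorem}

{\it Proof.} We verify (\ref{crit}). Put $\xi_{ij}=\I(i\in A_j^*)$. For $m/2<j<l\le m$ the Hoeffding component of $T^*$ indexed by $\{j,l\}$ does not involve $\kappa$. It equals
\[
-\sum_i(1-q_i)^{m-2}(\xi_{ij}-q_i)(\xi_{il}-q_i),
\]
and its variance is
\[
\sum_{i,i'}(1-q_i)^{m-2}(1-q_{i'})^{m-2}\,\Cov(\xi_{i1},\xi_{i'1})^2 .
\]
All terms are nonnegative, whatever the dependence inside a paragraph. Keeping those with $i=i'$ and summing over $\{j,l\}$, we get, for every fixed $M$ and large $n$,
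\begin{equation}\label{lower}
\sigma^2\ge c_1(M)\sum_{i:\,mq_i\le M}(mq_i)^2 .
\end{equation}

(i) Put $x_i=(1-q_i)^{m/3}$. Apply (\ref{approx}) and the first assertion of Theorem \ref{compare} to $2R_{[2n/3]}-R_{[n/3]}-R_n$ and to $R_{[n/3]}$. By (\ref{H}),
\[
\sum_ix_i(1-x_i)^2\sim e_h\E R_n,\qquad\sum_i(1-x_i)\le(1+o(1))\E R_n .
\]
Here $e_h=2(2/3)^h-(1/3)^h-1>0$, by strict concavity of $t^h$. Since $1-x_i\le mq_i$ and $x_i\le e^{-mq_i/3}$,
\[
\sum_ix_i(1-x_i)^2\le\sum_{i:\,mq_i\le M}(mq_i)^2+e^{-M/3}\sum_i(1-x_i).
\]
Choose $M$ with $e^{-M/3}<e_h/2$. Then (\ref{lower}) gives $\sigma^2\ge c_1\E R_n$. So (\ref{crit}) holds and $s(T_n)\sim\sigma$. By Lemma \ref{indep}(a) and (\ref{Q}), $\sigma^2\le Cbm\,\E|A_1|\le n^{3h/2+o(1)}$.

(ii) We have $\E R_n\le\sum\min(1,np_i)=n^{\theta+o(1)}$. So (\ref{mix}) holds with $h=\theta$ and any large $a$, and we are in the sparse case. By (\ref{nu}) and (\ref{sparse}),
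\[
\Delta\le n^{o(1)}g\,(1+n^{\theta-1/2}).
\]
A word with $p_i\le1/n$ is rare and has $mq_i\le mbp_i\le2$. It also has $q_i\ge p_i/2$, because an occurrence at position 0 is counted in $A_0$ or $A_1$. By (\ref{lower}) and (\ref{Z2}),
\[
\sigma^2\ge c_1g^{-2}\sum_{i:\,p_i\le1/n}(np_i)^2\ge g^{-2}n^{\theta+o(1)} .
\]
Since $\max(0,\theta-1/2)<\theta/2$, condition (\ref{crit}) holds when $a$ is large enough. \eop

\section{Estimators for dependent texts}

We first show that dependence without bursts does not change the classical limit laws.

\begin{Theorem}\label{noburst}
Let a rapidly mixing text satisfy {\rm(\ref{Z2})} and
\[
\Prob(X_0=i,X_k=j)\le Cp_ip_j\quad\mbox{for all $i,j$ and $k\ge1$.}
\]
Let $T_n$ be a statistic {\rm(\ref{Tn})}, and let $\widetilde T_n$ be the same statistic for independent words with probabilities $p_i$. Then $W(T_n,\widetilde T_n)=o(\sqrt{\alpha(n)})$.
\end{Theorem}

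{\it Proof.} Define $g$, $\ell$ and rare words as in Lemma \ref{cut}, with $h=\theta$ and $a$ large. A frequent word has $p_i>\ell/n$. So in both texts the frequent words contribute $F\sum\kappa_l$, with mean error $O(g)$.

Let $A_t$ consist of the single word $X_t$ if it is rare, and be empty otherwise. Apply Theorem \ref{compare} with $b=1$, $m=n$, $d=g$, $K=\ell g$. The total probability of the rare words is
\[
P\le(K/n)\sum_i\min(1,np_i)=Kn^{\theta-1+o(1)} .
\]
We have $m\beta_*=O(g)$, $m\omega\le CK$, $\gamma\le CP^2$ and $\sigma^2\le CnP$. Hence, with $D=1+n^{\theta-1/2}$ and an absolute constant $C$,
\[
W(T_n,\widetilde T_n)\le g^Cn^{o(1)}(D+D^{1/3}n^{\theta/3}).
\]
For large $a$ this is smaller than $n^{\theta/2}$ by a power of $n$. \eop

If such a text also satisfies (\ref{Z1}), then the explicit estimators in Section 3 of Chebunin \& Kovalevskii (2017) have the same limit laws as for independent words.

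An example is given by the digits of a continued fraction under the Gauss measure. They are $\psi$-mixing with finite, exponentially decreasing coefficients (Iosifescu \& Kraaikamp, 2002, Chapter 1), which implies both dependence conditions of Theorem \ref{noburst}. They satisfy (\ref{Z1}) with $\theta=1/2$ and $c=1/\ln2$. So the strong law of Wu \& Xie (2013) is accompanied by
\[
\frac{R_n-\sqrt{\pi n/\ln2}}{(\pi n/\ln2)^{1/4}}\Rightarrow\N_{0,\sqrt2-1}.
\]

We now allow bursts. The Heaps exponent can be estimated by
\[
h_n^*=\log_2(R_n/R_{[n/2]}),
\]
a statistic used for independent words by Chakrabarty et al.\ (2019).

\begin{Corollary}\label{heaps}
Let $\E R_n=C_0n^h+o(n^{h/2})$ with $C_0>0$, $0<h<1$, and let $\beta(k)=O(k^{-a})$ with $a>2/h-1$. Then
\[
\frac{R_n\ln2}{s(R_n-2^hR_{[n/2]})}\,(h_n^*-h)\Rightarrow\N_{0,1}.
\]
\end{Corollary}

{\it Proof.} Put $T_n=R_n-2^hR_{[n/2]}$. By Theorem \ref{main}, $\E T_n=o(n^{h/2})=o(s(T_n))$, $s(T_n)=o(n^h)$, and $R_n/\E R_n\to1$ in probability. It remains to write $h_n^*-h=\log_2(1+T_n/(2^hR_{[n/2]}))$. \eop

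The Zipf exponent is harder to estimate. Condition (\ref{Z1}) concerns the rate $p_i$ of the occurrences of a word, while $R_n$ responds to the rate of its bursts. The ratio of the two rates is unknown and depends on the word. We use the following identity. If $N_1,\dots,N_k$ are the counts of word $i$ in independent blocks of length $b$, then
\[
\E\prod_{j\le k}(1-uN_j)=(1-ubp_i)^k,
\]
whatever the law of the bursts.

Put $b=\lceil\ln^3n\rceil$. Cut $X_1,\dots,X_n$ into blocks of length $b$, each followed by a gap of length $\lceil\ln^2n\rceil$. Let $m$ be the largest even number of blocks that fit together with their gaps, so that $mb\sim n$. Let $N_{ij}$ be the number of occurrences of word $i$ in block $j$. Define
\[
S_k=\sum_i\Big(1-\I\Big(\sum_{j\le k}N_{ij}\le b\Big)\prod_{j\le k}(1-uN_{ij})\Big),\qquad
\theta_n^*=\log_2\frac{S_m}{S_{m/2}},
\]
with $\theta_n^*=0$ if the logarithm is undefined. Only observed words contribute to $S_k$.

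\begin{Theorem}\label{zipf}
Let {\rm(\ref{Z1})} hold, with $c$ unknown, and let $\phi(k)$ decrease exponentially. Put $\Phi=1+\sum_{k\ge1}\phi(k)$. For every fixed $u\in(0,1/(20\Phi)]$,
\[
n^{\theta/2}(\theta_n^*-\theta)/v_n\Rightarrow\N_{0,1},
\]
where the constants $v_n$ are bounded away from zero and infinity.

If the remainder $o(i^{-1/2})$ in {\rm(\ref{Z1})} is $O(i^{-1/2-\varepsilon})$ for some $\varepsilon>0$, as for the laws of Zipf and Mandelbrot, then one may take $u=1/\ln n$, which needs no knowledge of $\Phi$. The convergence then holds with $v_n=n^{o(1)}$.
\end{Theorem}

{\it Proof.} We treat both choices of $u$ together. The constants below do not depend on $u$. Since $\beta\le\phi$ and $m\phi(\lceil\ln^2n\rceil)\to0$, Berbee's coupling lets us assume that the blocks are independent.

Put $\lambda_i=mbp_i$ and $K=b^3$. The number $F$ of words with $\lambda_i>K$ is at most $n$. The number of blocks that contain such a word is binomial with mean at least $mp_i>b^2$. So, with probability tending to 1, every such word contributes exactly 1 to both $S_m$ and $S_{m/2}$. Below, $\sum'$ denotes summation over the other words. They have $bp_i\le K/m\le1$.

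{\it Moments of the products.} Let $\lambda_i\le K$ and $N=N_{i1}$. For $t_1<\dots<t_r$,
\[
\Prob(X_{t_1}=\dots=X_{t_r}=i)\le p_i\prod_{l<r}\big(p_i+\phi(t_{l+1}-t_l)\big).
\]
Hence $\E\binom Nr\le bp_i\Phi^{r-1}$ for $r\ge1$. Differentiating the series for $\E(1+z)^N$ at $z=e^{2u}-1\le0.11/\Phi$, we get
\[
\E N^2e^{2uN}\le bp_i\Big(\frac{1+z}{(1-z\Phi)^2}+\frac{2\Phi(1+z)^2}{(1-z\Phi)^3}\Big)\le5\Phi bp_i .
\]
For $x\ge0$ we have $(1-x)^4e^x\le(1-4x+6x^2+x^4)e^x\le1-3x+7x^2e^{2x}$. Therefore
\[
\E(1-uN)^4e^{uN}\le1-3ubp_i+35u^2\Phi bp_i\le1-ubp_i .
\]
Fix $k\in\{m/2,m\}$. Put $N_i=\sum_{j\le k}N_{ij}$ and $\Pi_i=\prod_{j\le k}(1-uN_{ij})$, and let $\Pi_i^{(j)}$ be this product without its $j$th factor. The variable $\Pi_i^4e^{uN_i}$ has mean at most 1 and equals 1 when $N_i=0$. So
\begin{equation}\label{mom}
\E[\Pi_i^4e^{uN_i};N_i>0]\le\Prob(N_i>0)\le\min(1,\lambda_i),\qquad
\E(\Pi_i^{(j)})^4\le e^{-u\lambda_i/4}.
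\end{equation}
By (\ref{Z1}), $\sum\min(1,\lambda_i)\le Cn^\theta$.

{\it The mean.} We have
\[
|\Pi_i|\,\I(N_i>b)\le e^{-ub/4}(1+\Pi_i^4e^{uN_i})\,\I(N_i>0).
\]
By (\ref{mom}), $S_k-S_k'\to0$ in probability, where $S_k'=F+\sum'(1-\Pi_i)$. Since $|(1-x)^k-e^{-kx}|\le kx^2$ for $0\le x\le1$,
\[
\E S_k'=\sum_i(1-e^{-ukbp_i})+O(Kb).
\]
We now use Lemmas 1 and 2 of Chebunin \& Kovalevskii (2017). Under (\ref{Z1}) we have $\alpha(x)=(cx)^\theta+o(x^{\theta/2})$, and therefore
\[
\sum_i(1-e^{-xp_i})=\int_0^\infty\alpha(xt)\,t^{-2}e^{-1/t}dt=\Gamma(1-\theta)(cx)^\theta+o(x^{\theta/2}).
\]
Under the stronger hypothesis both remainders are $O(x^{\theta/2-\varepsilon'})$ for some $\varepsilon'>0$. So for either choice of $u$, the statistic $T=S_m'-2^\theta S_{m/2}'$ satisfies
\[
\E T=o(u^2n^{\theta/2}).
\]

{\it The variance.} Given the other blocks, $S_k'$ is a constant plus the sum of $y(X_t)$ over block $j\le k$, where $y(i)=u\Pi_i^{(j)}\I(\lambda_i\le K)$. Correlations at lag $l$ are at most $2\sqrt{\phi(l)}$ (Bradley, 2005). By the Efron--Stein inequality and (\ref{mom}),
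\[
\Var S_k'\le Cu^2\sum_i\lambda_ie^{-u\lambda_i/8}\le Cn^\theta .
\]
For $m/2<j<l\le m$ the Hoeffding component of $T$ indexed by $\{j,l\}$ is
\[
-u^2{\sum}'(1-ubp_i)^{m-2}(N_{ij}-bp_i)(N_{il}-bp_i).
\]
The counts are integers, so $\Var N_{i1}\ge bp_i(1-bp_i)$. As in (\ref{lower}),
\[
\Var T\ge c_1u^4\sum_{i:\,\lambda_i\le1}\lambda_i^2\ge c_1u^4n^\theta .
\]

{\it Normality.} Put $M=n^{\theta/4}$, $\chi(x)=x\,\I(|x|>M)$ and $Z=\sum'\chi(\Pi_i)$. Apply the Efron--Stein inequality with $Z_j=\sum'\chi(\Pi_i^{(j)})$. At most $b$ terms of $Z-Z_j$ are nonzero, and $\chi(x)^2\le x^4/M^2$. By (\ref{mom}),
\[
\Var Z\le\frac{2b}{M^2}{\sum}'\big(\E N_i\Pi_i^4+\lambda_ie^{-u\lambda_i/4}\big)\le\frac{Cbn^\theta}{uM^2}=o(\Var T).
\]
So in $T-\E T$ we may replace each product $\Pi_i$, for both values of $k$, by $\Pi_i-\chi(\Pi_i)$. Up to an additive constant, this gives $CM$ times a statistic (\ref{T}) of the independent paragraphs $A_j^*(i)=N_{ij}\I(\lambda_i\le K)$. They satisfy (\ref{K}), and $KbM=o(\sqrt{\Var T})$. By Lemma \ref{indep}(b) and the bound on $\E T$,
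\[
T/\sqrt{\Var T}\Rightarrow\N_{0,1}.
\]
Finally, $2^\theta S_{m/2}/\E S_m'\to1$ in probability, and
\[
\theta_n^*-\theta=\log_2\Big(1+\frac{S_m-2^\theta S_{m/2}}{2^\theta S_{m/2}}\Big).
\]
This proves the theorem with $v_n=n^{\theta/2}\sqrt{\Var T}/(\E S_m'\ln2)$. \eop

The normalizing constants depend on the bursts, but they need not be estimated. We use Student's statistic, in the manner of Ibragimov \& M\"uller (2010).

\begin{Corollary}\label{student}
Fix $r\ge2$, and compute $\theta_n^*$ from each of the $r$ consecutive parts of length $n$ of a text of length $rn$. Let $\bar\theta$ and $\hat s^2$ be the sample mean and the unbiased sample variance of these $r$ values. Under the conditions of Theorem {\rm\ref{zipf}}, $\sqrt r\,(\bar\theta-\theta)/\hat s$ converges weakly to Student's law with $r-1$ degrees of freedom. The same holds for $h_n^*$ and $h$ under the conditions of Corollary {\rm\ref{heaps}}.
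\end{Corollary}

{\it Proof.} The $r$ estimators have the same law, so it suffices to show that they are asymptotically independent after normalization. For $\theta_n^*$, couple the blocks of all parts with independent ones. For $h_n^*$, delete the first $[\ln n]$ words of each part. This changes $R_n-2^hR_{[n/2]}$ by $O(\ln n)$, which is negligible. The joint law of the remaining parts is within $r\beta([\ln n])\to0$ of the product law. \eop

\section*{Appendix: Sharpness of the mixing rate}

\begin{Theorem}\label{sharp}
For every $h\in(0,1)$ there is a text with
\[
\beta(k)=O(k^{1-2/h}),\qquad p_i\sim C_1i^{-1/h},\qquad\E R_n\sim C_2n^h,\qquad C_1,C_2>0,
\]
such that $(R_n-a_n)/b_n\Rightarrow\N_{0,1}$ fails for all constants $a_n$ and $b_n>0$.
\end{Theorem}

{\it Proof.} We insert long quotations into an independent text. Put $n_k=2^{2^k}$ and $L_k=\lceil n_k^{h/2}\rceil$ for $k\ge1$. Quotation $k$ is a fixed string of $L_k$ different words that are used nowhere else. Let $Z_t$ be independent ordinary words with probabilities $ci^{-1/h}$. Independently of them, let $\epsilon_t$ be independent marks with $\Prob(\epsilon_t=k)=1/n_k$ for $k\ge1$, and $\epsilon_t=0$ otherwise.

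A mark $\epsilon_t=k$ prints quotation $k$ at positions $t,\dots,t+L_k-1$. Where quotations overlap, the one with the largest $k$ wins, and among these the latest. At an uncovered position $X_t=Z_t$. Since $\sum L_k/n_k<\infty$, this defines a stationary text, in which a position is uncovered with some probability $\rho>0$.

Resample all $Z_t$ and $\epsilon_t$ with $t\le0$. The new text is independent of $(X_t)_{t\le0}$. It agrees with the old one from position $v\ge1$ on, unless a quotation started at $t\le0$ in one of the two texts reaches $v$. Hence
\[
\beta(v)\le2\sum_{k:\,L_k>v}L_k/n_k=O(v^{1-2/h}).
\]

A word of quotation $k$ has probability at most $1/n_k$. So $\alpha(x)=(\rho cx)^h+O(x^{h/2})$, which gives the asymptotics of the ordered probabilities. For the same reason, the mean number of different quotation words in $X_1,\dots,X_n$ is at most $\sum_kL_k\min(1,n/n_k)=O(n^{h/2})$.

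The ordinary words at uncovered positions $t\ge1$ form an independent sequence, independent of the marks. Let $\widetilde R_v$ be the number of different words among its first $v$ terms. Let $M_n$ be the number of uncovered positions in $[1,n]$. Since $\sum\beta(v)<\infty$, we have $\Var M_n=O(n)$. The sequence $\widetilde R_v$ is nondecreasing, and $\E\widetilde R_v$ is concave in $v$ and vanishes at zero. So, with $n'=[\rho n]$,
\[
\E|\widetilde R_{M_n}-\widetilde R_{n'}|\le\frac{\E\widetilde R_{n'}}{n'}\,\E|M_n-n'|=O(n^{h-1/2})=o(n^{h/2}).
\]
By Karlin (1967), $\E\widetilde R_{n'}\sim C_2n^h$, and $(\widetilde R_{n'}-\E\widetilde R_{n'})/n^{h/2}$ converges weakly to a nondegenerate normal variable $\xi$. In particular $\E R_n\sim C_2n^h$.

Now let $n=n_k\to\infty$. Quotations with smaller indices contain $o(n^{h/2})$ words altogether. With probability tending to 1, no quotation with a larger index meets $[1,n]$, and no mark $k$ lies within distance $L_k$ of an end of this interval. On this event, quotation $k$ contributes $L_k$ words if $[1,n]$ contains a mark $k$, and no words otherwise. Hence along this subsequence
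\[
(R_n-\E\widetilde R_{n'})/n^{h/2}\Rightarrow\xi+\eta,
\]
where $\eta$ is independent of $\xi$ and is Bernoulli with parameter $1-e^{-1}$. By Cram\'er's decomposition theorem this law is not normal. By the convergence of types theorem, no other normalization gives a normal limit. \eop

\bigskip
\footnotesize

{\sc Altmann, E. G., Pierrehumbert, J. B., Motter, A. E.}, 2009. Beyond word frequency: bursts, lulls, and scaling in the temporal distributions of words. PLoS ONE 4, e7678.

{\sc Barbour, A. D., Gnedin, A. V.}, 2009. Small counts in the infinite occupancy scheme. Electron. J. Probab. 14, 365--384.

{\sc Berbee, H. C. P.}, 1979. Random Walks with Stationary Increments and Renewal Theory. Mathematical Centre Tracts 112, Amsterdam.

{\sc Boucheron, S., Lugosi, G., Massart, P.}, 2013. Concentration Inequalities. Oxford University Press.

{\sc Bradley, R. C.}, 2005. Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surv. 2, 107--144.

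{\sc Chakrabarty, A., Chebunin, M., Kovalevskii, A., Pupyshev, I., Zakrevskaya, N., Zhou, Q.}, 2019. A statistical test for correspondence of texts to the Zipf--Mandelbrot law. arXiv:1912.11600.

{\sc Chebunin, M., Kovalevskii, A.}, 2016. Functional central limit theorems for certain statistics in an infinite urn scheme. Statist. Probab. Lett. 119, 344--348.

{\sc Chebunin, M., Kovalevskii, A.}, 2017. Asymptotically normal estimators for Zipf's law. arXiv:1706.01419.

{\sc D\k{e}bowski, \L.}, 2026. Vocabulary growth fundamentals: Bernstein functions and Hausdorff sequences. arXiv:2608.29449.

{\sc Dehling, H., Denker, M., Philipp, W.}, 1986. Central limit theorems for mixing sequences of random variables under minimal conditions. Ann. Probab. 14, 1359--1370.

{\sc Dutko, M.}, 1989. Central limit theorems for infinite urn models. Ann. Probab. 17, 1255--1263.

{\sc Eriksson, E.}, 2026. The unseen species problem revisited. arXiv:2602.08769.

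{\sc Favaro, S., Naulet, Z.}, 2023. Near-optimal estimation of the unseen under regularly varying tail populations. Bernoulli 29. arXiv:2104.03251.

{\sc Grabchak, M., Kelbert, M., Paris, Q.}, 2020. On the occupancy problem for a regime-switching model. J. Appl. Probab. 57, 53--77.

{\sc Hall, P., Heyde, C. C.}, 1980. Martingale Limit Theory and Its Application. Academic Press.

{\sc Hwang, H.-K., Janson, S.}, 2008. Local limit theorems for finite and infinite urn models. Ann. Probab. 36, 992--1022.

{\sc Ibragimov, R., M\"uller, U. K.}, 2010. $t$-statistic based correlation and heterogeneity robust inference. J. Bus. Econom. Statist. 28, 453--468.

{\sc Iosifescu, M., Kraaikamp, C.}, 2002. Metrical Theory of Continued Fractions. Kluwer.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

{\sc O'Brien, G. L.}, 1987. Extreme values for stationary and Markov sequences. Ann. Probab. 15, 281--291.

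{\sc Ohannessian, M. I., Dahleh, M. A.}, 2012. Rare probability estimation under regularly varying heavy tails. Proc. 25th Conference on Learning Theory, PMLR 23, 21.1--21.24.

{\sc Pananjady, A., Muthukumar, V., Thangaraj, A.}, 2024. Just wing it: near-optimal estimation of missing mass in a Markovian sequence. J. Mach. Learn. Res. 25.

{\sc Pilgrim, C., Hills, T. T.}, 2021. Bias in Zipf's law estimators. Scientific Reports 11. arXiv:2008.00903.

{\sc Wu, J., Xie, J.-S.}, 2013. Range-renewal structure in continued fractions. arXiv:1305.2088.

\end{document}
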